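# How Long May the Generator Remember? Tight Rates and Divergence in Generative Activation-Aided Split Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Split Federated Learning (SFL), clients run the first layers of a network and a server runs the rest. GAS (Yang and Liu 2025) also trains the server on generated activations, drawn from Gaussians fitted to all past uploads with weights $s(n)$. The server therefore learns from client-side models that no longer exist, while the clients adapt to the server. We ask when this loop converges and how fast. We show that the recursive update of the generator acts as momentum. When all labels have the same generated share and the server loss is convex, arbitrarily long memory is stable at a step size independent of $s$, for any smooth nonconvex client-side model. We determine the noise-free worst-case rate, up to a constant factor at each fixed share, for every nondecreasing $s$. For the default $s(n)=n$ it is $\Theta(1/\log N)$, against $\Theta(1/N)$ without generation. Stability also has real limits. With a nonconvex server, a sliding window, or label-dependent shares, the training loss can tend to infinity at arbitrarily small step sizes, even though the Gaussian approximation makes no error.

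## Introduction

SFL (Thapa et al. 2022) divides a model at a cut layer. When clients upload asynchronously, the server's activation buffer may lack some labels. GAS fills the gaps by sampling from one Gaussian per label. Its moments are running averages in which an activation from step $n$ has weight $s(n)$. Yang and Liu suggest polynomial or exponential weights and use $s(n)=n$ in their experiments.

However, the weighting function does not appear in their convergence bound. That analysis treats each half of the model with the other half fixed, and it assumes that the fitted Gaussians approximate the true activation distribution. During training this distribution moves. With $s(n)=n$, a typical generated activation is a third as old as the whole run. Bounded-delay arguments then give nothing at the usual step sizes.

We study the closed loop formed by the server, the client-side model and the generator. Let $\rho$ be the generated share of the server's loss, $\eta_n$ the step size, $L$ the smoothness constant, and $\tau_n=\sum_{k\le n}s(k)/s(n)$ the memory length. Our contributions are as follows:

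- **Stability for arbitrary memory.** Only negative curvature of the server loss limits the product $\eta_n\tau_n$. For a convex server there is no limit. The result allows minibatch noise and upload delays, and it makes no assumption on the drift of the activations.
- **A tight rate.** After $N$ noise-free steps with a convex server, the worst-case squared gradient norm has order $1/T_N$, where $T_N=\sum_{n\le N}\min\{\eta_n,1/(\rho L\tau_n)\}$. Polynomial weights therefore cost exponential time.
- **Three causes of divergence.** The loss can tend to infinity if we drop convexity of the server, the recursive form of the memory, or equality of the shares. In particular, discarding old activations can destroy the stability that keeping them guarantees.

## Related Works

### Split Federated Learning

Gaussian feature generation appears in CCVR (Luo et al. 2021), where the feature extractor is frozen, and in FedImpro (Tang et al. 2024). GAS maintains the Gaussians online from the uploads. CoASFL (Cheng et al. 2026) analyzes asynchronous SFL with merged real activations. SplitCom (Li et al. 2026) reuses cached activations, and its bound contains the average reuse error. Decoupled greedy learning (Belilovsky, Eickenberg, and Oyallon 2020) assumes that the drift of the activation distributions is summable. Our bound has neither an error term for stale activations nor a drift assumption.

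### Optimization with Stale Information

Analyses of delayed SGD take step sizes inversely proportional to the delay (Stich and Karimireddy 2020). We need this for upload delays, but not for the generator's memory when the server is convex.

The closest earlier results concern online dictionary learning (Mairal et al. 2010) and stochastic majorization-minimization (Mairal 2013; Lyu 2022). These methods also average past losses recursively. Their surrogates must majorize the objective and be nearly tight, which here would require solving the client's problem at every step. In our setting each half takes one gradient step. Ghadimi, Ruszczyński, and Wang (2020) handle running averages whose rate is proportional to the step size. This corresponds to the short-memory case of Theorem 1.

Our potential function is a storage function in the sense of Willems (1972). The recursion that it exposes is quasi-hyperbolic momentum (Ma and Yarats 2019), with a correction resembling Hessian-driven damping (Alvarez et al. 2002). To our knowledge, this connection to activation replay and the three theorems below are new.

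## Studied Method

### Preliminaries

Write $w=(u,v)$ for the server-side and client-side parameters. An input $x$ produces the activation $a=h(v;x)$. The objective is
$$F(u,v)=\mathbb E\big[\pi_y\,l(u;h(v;x),y)\big],$$
where the fixed label weights $\pi_y$ may, for example, undo unequal arrival frequencies.

At step $n\ge1$ the buffer holds $B$ pairs $(a,y)$. Let $f_n(u)$ be their average of $\pi_y\,l(u;a,y)$. For a positive nondecreasing weighting function $s$, define
$$S_n=\sum_{k\le n}s(k),\qquad \tau_n=\frac{S_n}{s(n)},\qquad \bar f_n=\frac1{S_n}\sum_{k\le n}s(k)f_k .$$
We will use
$$\bar f_n-\bar f_{n-1}=\frac{f_n-\bar f_{n-1}}{\tau_n},\qquad \tau_1=1,\qquad \tau_{n+1}\le\tau_n+1. \tag{1}$$

**Lemma 1.** *Let $S_{n,y}$, $\mu_{n,y}$ and $\Sigma_{n,y}$ be the total weight, weighted mean and weighted covariance of the label-$y$ activations received by step $n$. If $l$ is a polynomial of degree at most two in $a$, then*
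$$\bar f_n(u)=\sum_y\frac{\pi_yS_{n,y}}{BS_n}\;\mathbb E_{a\sim\mathcal N(\mu_{n,y},\Sigma_{n,y})}\,l(u;a,y).$$

This holds because the expectation of such a polynomial depends only on the first two moments. It covers, for instance, a linear server with squared loss behind any client-side network. For other losses, such as cross-entropy, $\bar f_n$ is the loss of a generator that resamples stored activations with weights $s$.

### Overall Structure

Fix $\rho\in(0,1)$ and positive nonincreasing step sizes $\eta_n$. Each step has two parts.

- **Server-side update.** The server forms $\mathcal L_n=(1-\rho)f_n+\rho\bar f_n$ and sets $u_{n+1}=u_n-\eta_n\widehat D_n$. Here $\widehat D_n$ estimates $D_n=\nabla\mathcal L_n(u_n)$ using generated samples.
- **Client-side update.** We set $v_{n+1}=v_n-\eta_nc_n$, where $c_n$ is the gradient backpropagated through the real activations.

This model isolates the generator's memory. It represents asynchrony by delayed gradients and weights activations by arrival step. It omits local client steps and logit adjustment.

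## Theoretical Analysis

Let $\mathbb E_n$ condition on the history before buffer $n$ is sampled, and put $\Delta=F(w_1)-F^*$.

**Assumption 1 (Smoothness and Curvature).** The infimum $F^*$ of $F$ is finite, and $\nabla F$ is $L$-Lipschitz on a product of convex sets containing the iterates. For some $\nu\in[0,L]$, every $f_n+\frac\nu2\|\cdot\|^2$ is convex and $L$-smooth on the whole server parameter space.

**Assumption 2 (Bounded Variance).** Under $\mathbb E_n$, both $\nabla f_n(u_n)$ and $c_n$ have variance at most $\sigma^2$. Given also buffer $n$, the estimate $\widehat D_n$ has mean $D_n$ and variance at most $\sigma^2$.

**Assumption 3 (Bounded Upload Delay).** $\mathbb E_n\nabla f_n(u_n)$ is an average of vectors $\nabla_uF(u_n,v_k)$, and $\mathbb E_nc_n$ is an average of vectors $\nabla_vF(u_j,v_k)$, with $n-d\le j,k\le n$.

A convex server has $\nu=0$. No convexity in $v$ is assumed.

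The analysis rests on a change of variables. Put $\beta=\rho/(1-\rho)$ and $\lambda_n=(1-\rho)(\tau_n-1)$. For a sequence $x_n$ of vectors or functions, define the running average
$$[x]_n=\frac{\lambda_n[x]_{n-1}+x_n}{1+\lambda_n},\qquad [x]_0=0 .$$
Let
$$Q_n(u)=\mathcal L_n(u)-\mathcal L_n(u_n)-D_n\cdot(u-u_n)+\tfrac\nu2\|u-u_n\|^2,$$
and set $R_n=[Q]_n$, $m_n=[D]_n$ and $z_n=u_n-[u]_n$.

**Lemma 2.** *With $Y_n=\nabla f_n(u_n)+\beta\nabla R_n(u_n)-\beta\nu z_n$,*
$$D_n=(1-\rho)Y_n+\rho m_n,\qquad \tau_nm_n=(\tau_n-1)m_{n-1}+Y_n. \tag{2}$$

Thus the server runs a momentum method on the current gradient plus a correction. For a convex server, this correction is the gradient of a nonnegative function, which can be added to the potential. Define
$$\hat\eta_n=\min\Big\{\eta_n,\frac1{\rho L\tau_n}\Big\},\qquad T_N=\sum_{n\le N}\hat\eta_n,\qquad \Lambda=\frac{L(d+1)}{1-\rho}.$$

**Theorem 1.** *Under Assumptions 1–3, suppose that $\eta_1\le 1/(12\Lambda)$ and $\rho\nu\eta_n\tau_n\le1/6$ for all $n$. Then*
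$$\mathbb EF(w_{N+1})-F^*+\frac{1-\rho}{11}\sum_{n\le N}\hat\eta_n\,\mathbb E\|\nabla F(w_n)\|^2\le\Delta+\sigma^2\sum_{n\le N}\Big(6\Lambda\eta_n^2+\frac{\eta_n}{\tau_n}\Big).$$

Lemma 2 and Theorem 1 are proved in Technical Appendix A. When $\nu=0$, the step-size condition does not involve $s$. When $\sigma=0$, the loss never exceeds its initial value, and
$$\min_{n\le N}\|\nabla F(w_n)\|^2\le\frac{11\Delta}{(1-\rho)T_N}. \tag{3}$$

We call an instance *exact* if $\sigma=d=0$ and Lemma 1 applies. In an exact instance, buffers are full batches and generated losses are replaced by their expectations. Staleness of the generator is then the only source of error.

**Theorem 2.** *For every nondecreasing $s$, every nonincreasing schedule with $\eta_1\le1/L$, every $N$ and every $\Delta>0$, there is an exact instance with $\nu=0$ and $F$ jointly convex on $\mathbb R^2$ such that*
$$\min_{n\le N}\|\nabla F(w_n)\|^2\ge\frac{\Delta}{18T_N+3/L}.$$

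The proof is in Technical Appendix B. Once $T_N\ge1/L$, this matches (3) up to a factor $O(1/(1-\rho))$. Since $1/\tau_n\le\log(S_n/S_{n-1})$ for $n\ge2$,
$$T_N\le\frac{1+\log(S_N/S_1)}{\rho L}.$$
With $s(n)=n$, reaching $\|\nabla F\|^2\le\epsilon$ therefore takes $\exp(\Omega(\rho L\Delta/\epsilon))$ steps in the worst case, for every such schedule. Any fixed positive generated share causes this slowdown.

Theorem 1 also suggests a remedy: take $s(n)=\exp(12L\sum_{k\le n}\eta_k)$. Comparison with a geometric series gives $\tau_n\le1/(6L\eta_n)$. The curvature condition then holds for every $\nu\le L$, and $\hat\eta_n=\eta_n$. For $\eta_n=\eta_1/\sqrt n$ we have $\tau_n=\Theta(\sqrt n)$, which gives the usual stochastic rate $O(\log N/\sqrt N)$.

We now show that none of the three structural ingredients of Theorem 1 can be removed.

**Theorem 3.** *In each of the following settings there is an exact instance on $\mathbb R^2$, satisfying Assumptions 1–3, on which $F(w_n)\to+\infty$.*

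*(a) **Nonconvex server.** Fix $\rho\in(0,1)$, $s(n)=n^b$ with $b\ge0$, and $q\in[0,1)$. One instance works for all schedules $\eta_n=\eta_1n^{-q}$ with $\eta_1$ small enough, each for an interval of initial server weights.*

*(b) **Sliding window.** Fix $\rho\in(0,1)$ and a continuous profile $k:[0,1]\to(0,\infty)$. Replace $\bar f_n$ by the average of $f_{n-j}$, $0\le j<W$, with weights proportional to $k(j/W)$, where $f_n=f_1$ for $n<1$. One instance with $\nu=0$ works for all large $W$, with $\eta_n=1/W$, from a fixed open set of initial points.*

*(c) **Label-dependent shares.** Let two equally weighted labels have generated shares $\rho_1\ne\rho_2$, and let $s(n)=n$. One instance with $\nu=0$ and $F=\frac12(u^2-uv+v^2)$ works for every constant $\eta\le1/6$ and every initial point $(u_1,0)$ with $u_1\neq0$. The divergence is exponential.*

The proofs are in Technical Appendices C–E.

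Part (a) includes $s(n)=n$ with the constant and $1/\sqrt n$ schedules considered for GAS. Its range of $q$ is sharp, because Theorem 1 applies at $q=1$. It is consistent with the bound of Yang and Liu, which contains a gradient dissimilarity term. It shows that this term can persist without stragglers, heterogeneity or Gaussian approximation error.

Part (b) covers first-in-first-out buffers, and also exponential weights cut off at a finite age. Part (c) matters because topping up rare labels gives them larger shares. The guarantee of Theorem 1 is retained if one uses a common share and corrects the imbalance through $\pi_y$.

## Conclusion

The weighting function of an activation generator controls both the speed and the stability of split training. With a convex server and a common share, recursive memory of any length is stable, and the noise-free worst-case rate is $\Theta(1/T_N)$. With a nonconvex server, finite windows or unequal shares, stale activations can drive the loss to infinity.

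**Limitations:** Theorem 1 covers Gaussian generation only for losses quadratic in the activations. For cross-entropy it covers weighted resampling, and the Gaussian case remains open. Local client steps are not modeled, and we do not claim that the noise terms are tight. Theorems 2 and 3 are worst-case statements, and we report no experiments.

## Technical Appendix

### A. Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** By (1),
$$\mathcal L_n-\bar f_n=(1-\rho)(f_n-\bar f_n)=\lambda_n(\bar f_n-\bar f_{n-1}).$$
Hence $\bar f_n=[\mathcal L]_n$. Averaging the gradients of the functions $Q_k$ gives
$$\nabla R_n(u_n)=\nabla\bar f_n(u_n)-m_n+\nu z_n.$$
Substituting this into the definition of $D_n$ proves the first identity. Next,
$$\lambda_n(m_n-m_{n-1})=D_n-m_n=(1-\rho)(Y_n-m_n).$$
Dividing by $1-\rho$ proves the second. ∎

**Stored energy.** Each $Q_n$, and hence each $R_n$, is nonnegative and $L$-smooth. Both $Q_n$ and its gradient vanish at $u_n$. Therefore
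$$J_n=\frac{\beta R_{n-1}(u_n)}{1+\lambda_n}\ge0\qquad\text{and}\qquad r_n=\beta\nabla R_n(u_n)$$
are known before buffer $n$ is sampled, as is $z_n$. Moreover,
$$\beta R_n(u_n)=\beta R_{n-1}(u_n)-J_n=\lambda_nJ_n .$$
A nonnegative $L$-smooth function satisfies $\|\nabla R\|^2\le2LR$, so
$$\|r_n\|^2\le2L\beta\lambda_nJ_n\le2\rho L\tau_nJ_n. \tag{4}$$

**One step.** A tilde denotes $\mathbb E_n$. Define
$$\delta_n=w_{n+1}-w_n,\qquad e_n=(\tilde Y_n-r_n,\tilde c_n)-\nabla F(w_n),$$
$$X_n=(1-\rho)\|\tilde Y_n\|^2+\rho\|\tilde m_n\|^2+\|\tilde c_n\|^2 .$$
By (2) and convexity, $\|(\tilde D_n,\tilde c_n)\|^2\le X_n$. The random part of $D_n$ is that of $\nabla f_n(u_n)$ multiplied by $1-\rho+\rho/\tau_n\le1$. Thus $\delta_n$ has conditional mean $-\eta_n(\tilde D_n,\tilde c_n)$ and conditional variance at most $3\eta_n^2\sigma^2$. By induction and smoothness, all expectations below are finite.

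Put $U_n=F(w_n)-F^*+\beta R_{n-1}(u_n)$. Smoothness of $F$ and $R_n$ gives
$$\mathbb E_nU_{n+1}\le U_n-J_n-\eta_n\big((\tilde Y_n,\tilde c_n)-e_n\big)\cdot(\tilde D_n,\tilde c_n)+\frac{L\,\mathbb E_n\|\delta_n\|^2}{2(1-\rho)}. \tag{5}$$
The second identity in (2) gives
$$\tilde Y_n\cdot\tilde m_n\ge\frac{\tau_n+1}2\|\tilde m_n\|^2-\frac{\tau_n-1}2\|m_{n-1}\|^2,\qquad \mathbb E_n\|m_n\|^2\le\|\tilde m_n\|^2+\frac{\sigma^2}{\tau_n^2}.$$
Let $K_n=\frac\rho2\eta_n\tau_n\|m_n\|^2$ and $K_0=0$. Since $\eta_n(\tau_n-1)\le\eta_{n-1}\tau_{n-1}$ for $n\ge2$, the first identity in (2) yields
$$\eta_n(\tilde Y_n\cdot\tilde D_n+\|\tilde c_n\|^2)\ge\frac{\eta_n}2X_n+\mathbb E_nK_n-K_{n-1}-\frac{\eta_n\sigma^2}{2\tau_n}.$$
Also $e_n\cdot(\tilde D_n,\tilde c_n)\le X_n/8+2\|e_n\|^2$. The potential $V_n=U_n+K_{n-1}$ has $V_1=\Delta$, and (5) becomes
$$\mathbb E_nV_{n+1}\le V_n-J_n-\frac38\eta_nX_n+2\eta_n\|e_n\|^2+\frac{L\,\mathbb E_n\|\delta_n\|^2}{2(1-\rho)}+\frac{\eta_n\sigma^2}{2\tau_n}. \tag{6}$$

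**The error term.** Write $e_n=e_n'-(\beta\nu z_n,0)$, where $e_n'$ is the delay error. Assumption 3 gives
$$\|e_n'\|^2\le2L^2d\sum_{i=\max(1,n-d)}^{n-1}\|\delta_i\|^2.$$
All sums below run over $n\le N$. As $12\eta_1Ld\le1$,
$$6\sum\eta_n\|e_n'\|^2\le Ld\sum\|\delta_n\|^2. \tag{7}$$

Next, $z_1=0$ and $z_{n+1}=\frac{\lambda_{n+1}}{1+\lambda_{n+1}}(z_n+u_{n+1}-u_n)$. Separating the conditional mean from the variance and applying Young's inequality,
$$\Big(1+\frac1{\lambda_{n+1}}\Big)\mathbb E_n\|z_{n+1}\|^2\le\|z_n\|^2+\eta_n^2(\lambda_{n+1}X_n+3\sigma^2).$$
The curvature condition and (1) give $\beta\nu\lambda_{n+1}\eta_n\le1/6$. In particular, $6\eta_{n+1}\beta^2\nu^2\le\beta\nu/\lambda_{n+1}$. Multiply the last display by $\beta\nu\le\Lambda$ and telescope to obtain
$$6\sum\eta_n\beta^2\nu^2\,\mathbb E\|z_n\|^2\le\sum\Big(\frac{\eta_n}6\mathbb EX_n+3\Lambda\eta_n^2\sigma^2\Big). \tag{8}$$

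**Summation.** Add $\eta_n\|e_n\|^2$ to both sides of (6), sum, and bound $3\sum\eta_n\mathbb E\|e_n\|^2$ by (7) and (8). The total coefficient of $\mathbb E\|\delta_n\|^2$ is at most $\Lambda$, and
$$\Lambda\,\mathbb E_n\|\delta_n\|^2\le\frac{\eta_n}{12}X_n+3\Lambda\eta_n^2\sigma^2 .$$
Since $\frac38-\frac16-\frac1{12}=\frac18$,
$$\mathbb EV_{N+1}+\sum\mathbb E\Big[\frac{\eta_n}8X_n+\eta_n\|e_n\|^2+J_n\Big]\le\Delta+\sigma^2\sum\Big(6\Lambda\eta_n^2+\frac{\eta_n}{\tau_n}\Big).$$

Finally, $\nabla F(w_n)=(\tilde Y_n,\tilde c_n)-e_n-(r_n,0)$. By (4) and Cauchy–Schwarz,
$$\|\nabla F(w_n)\|^2\le\Big(\frac8{(1-\rho)\eta_n}+\frac1{\eta_n}+2\rho L\tau_n\Big)\Big(\frac{\eta_n}8X_n+\eta_n\|e_n\|^2+J_n\Big).$$
The first factor is at most $11/((1-\rho)\hat\eta_n)$, and $V_{N+1}\ge F(w_{N+1})-F^*$. This proves Theorem 1. ∎

### B. Proof of Theorem 2

**Realization.** Suppose $F=\frac12H(v)u^2+g(v)u+\psi(v)$ with $H>0$ and $2\psi>g^2/H$. Then $F$ is the squared loss $\frac12(ua_1+a_2)^2$ averaged over two inputs $x=\pm1$, with activations
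$$a=\Big(\sqrt H,\ g/\sqrt H+x\sqrt{2\psi-g^2/H}\Big).$$
After adding a constant to $F$, the instances here and in Appendix D have this form, so they are exact.

**The instance.** Put $L_0=L/3$, $w_1=0$ and
$$F(u,v)=\tfrac{L_0}2(u-v)^2+\psi(v).$$
Let $\psi'=-\gamma$ for $v\le\Gamma:=9\gamma T_N$. Beyond $\Gamma$, let $\psi'$ rise with slope $L_0$ until it reaches zero, and then remain zero. Then $F$ is convex and $L$-smooth, and
$$F(w_1)-F^*=\tfrac{\gamma^2}2(18T_N+3/L).$$
Choose $\gamma>0$ so that this equals $\Delta$. Where $v\le\Gamma$, the two partial derivatives sum to $-\gamma$, so $\|\nabla F\|^2\ge\gamma^2/2$. It remains to show that $v_n\le\Gamma$ for $n\le N$.

Let $\bar v_n$ be the $s$-weighted average of $v_1,\dots,v_n$, and put $\alpha=\gamma/(\rho L_0)$. The updates satisfy
$$u_{n+1}=(1-\eta_nL_0)u_n+\eta_nL_0\big((1-\rho)v_n+\rho\bar v_n\big),$$
$$v_{n+1}\le(1-\eta_nL_0)v_n+\eta_nL_0(u_n+\rho\alpha).$$
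Hence $M_n=\max_{i\le n}\max\{u_i,v_i\}$ obeys
$$M_{n+1}\le M_n+\gamma\eta_n. \tag{9}$$

Fix $k$, and set $\zeta_j=M_k+\alpha\sum_{i=k+1}^j1/\tau_i$. Induction on $j\ge k$, using (1) and the two updates, gives
$$\bar v_j\le\zeta_j,\qquad u_{j+1}\le\zeta_j+(1-\rho)\alpha,\qquad v_{j+1}\le\zeta_j+\alpha .$$
Thus, for $n\ge k$ and $A=\sum_{i=k+1}^n1/\tau_i$,
$$M_{n+1}\le M_k+\alpha(1+A). \tag{10}$$

Call step $i$ *short* if $\gamma\eta_i\le\alpha/\tau_i$. Step 1 is short. Partition $\{1,\dots,N\}$ into blocks $\{k,\dots,n\}$ in which exactly the first step is short.

- If $A\ge1/2$, then (10) gives $M_{n+1}-M_k\le3\alpha A$.
- If $A<1/2$, put $x=(n-k)/\tau_k$. By (1), $A\ge x/(1+x)$, so $x\le2A$. Then (9) and monotonicity of the step sizes give $M_{n+1}-M_k\le\gamma\eta_k+2\alpha A$.

In both cases the increase is at most
$$3\sum_{i=k}^n\min\{\gamma\eta_i,\alpha/\tau_i\}\le9\gamma\sum_{i=k}^n\hat\eta_i.$$
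Summing over the blocks gives $M_{N+1}\le\Gamma$. ∎

### C. Proof of Theorem 3(a)

The client briefly creates a well ahead of the server and then removes it. The well survives in memory and draws the server up the true loss.

**The instance.** Choose smooth functions as follows.

- $\phi'=-1$ on $(-\infty,-0.8]$. On $[-1.2,\infty)$, $\phi'$ is 1-periodic and equals $-1$ within distance $0.2$ of each integer. Also $\int_0^1\phi'>0$.
- $\chi$ is supported on $[-0.9,0.1]$, with $\chi'<0$ on $(-0.9,0)$ and $\chi'>0$ on $(0,0.1)$.
- $p\ge0$ is 2-periodic, is not identically zero, and vanishes on $[1/4,2]$.

For a large constant $\kappa$, put $\bar p(v)=\int_0^\infty\kappa e^{-\kappa x}p(v-x)\,dx$. Scale $p$ so that
$$\rho\bar p(v)=e^{\kappa(3/2-v)}\quad\text{on }[1/4,2].$$
With $A=\kappa(1-q)/(b+1)$, define
$$F(u,v)=\phi(u)+\frac{e^{-Av}}A+\sum_{j\ge0}p(v-j)\chi(u-j).$$
This function is bounded below and has bounded Hessian for $v\ge0$. It is affine in the activation $(p(v),p(v-1),e^{-Av})$, so the instance is exact.

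**The memory.** Consider first the reference sequence $v_1=0$, $v_{n+1}=v_n+\eta_ne^{-Av_n}$. We will show that the client follows it exactly.

This sequence tends to infinity, and $e^{Av_{n+1}}-e^{Av_n}\sim A\eta_n$. Hence $e^{Av_n}\sim Cn^{1-q}$ and $S_n\sim C'e^{\kappa v_n}$ for positive constants $C,C'$. Its increments tend to zero. So, when $k\le n$ has probability $s(k)/S_n$, the law of $v_n-v_k$ converges to the exponential law of rate $\kappa$.

The server update is therefore $u_{n+1}=u_n+\eta_nG_n(u_n)$, where
$$G_n(u)=-\phi'(u)-\sum_{j\ge0}p_{n,j}\chi'(u-j),$$
$$0\le p_{n,j}=(1-\rho)p(v_n-j)+\rho\bar p(v_n-j)+o(1).$$
The $o(1)$ is uniform in $j$ because $p$ is bounded and Lipschitz. For all large $n$, reading $v_n-j$ modulo 2,
$$p_{n,j}\ge\tfrac12e^{\kappa/4}\ \text{ if }v_n-j\in[\tfrac14,\tfrac54],\qquad p_{n,j}\le2e^{-\kappa/4}\ \text{ if }v_n-j\in[\tfrac74,2]. \tag{11}$$
For small $\eta_1$, every map $u\mapsto u+\eta_nG_n(u)$ is nondecreasing.

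**One epoch.** Fix a large even integer $J$. For $j\ge0$, epoch $j$ consists of the steps with $t_n:=v_n-J-j\in[1/4,5/4)$. Suppose that it begins with $u\in[j-1.05,j+0.05]$.

For $\kappa$ large, (11) shows that throughout the epoch $G_n$ is positive at $j-1.05$ and at $j-0.05$, and negative at $j+0.05$. Thus both the starting interval and $I_j=[j-0.05,j+0.05]$ are invariant.

While $t_n\in[3/4,1)$, well $j-1$ is weak or absent, and $G_n\ge1/2$ on $[j-1.05,j-0.05]$. Indeed, up to $j-0.8$ we have $-\phi'=1$ and well $j$ contributes nonnegatively. Beyond $j-0.8$, well $j$ dominates $\phi'$. The step sizes in this part of the epoch sum to more than 2 if $J$ is large. Hence the server is in $I_j$ by the time $t_n\ge1$.

The coupling term contributes nothing to the client's gradient during the epoch. For $t_n\le1$, all values $p'(v_n-i)$ vanish. For $t_n>1$, they vanish when $i$ has the parity of $j$, while the remaining functions $\chi(\cdot-i)$ vanish on $I_j$. Finally, $I_j$ lies in the starting interval for epoch $j+1$.

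**Initialization.** Let $n_0$ be the first step of epoch 0. Choose $u_1$ so that
$$u_1+\sum_{n<n_0}\eta_n\in(-1.05,-0.95).$$
Until step $n_0$, the server lies to the left of all wells. So $G_n(u_n)=1$, and the client is unaffected. By induction, the client always follows the reference sequence and $u_n\to\infty$. Therefore $F(w_n)\to\infty$. ∎

### D. Proof of Theorem 3(b)

Normalize $\int_0^1k=1$, and write
$$(\mathcal Kx)(t)=(1-\rho)x(t)+\rho\int_0^1k(r)x(t-r)\,dr .$$

**An excursion that raises the loss.** Let $p\ge0$ be smooth and positive exactly on $(0,1/3)$. Put
$$H=1+Pp,\qquad g=g_1+\epsilon g_2,\qquad g_1(t)=p(t-\tfrac13),\qquad g_2(t)=p(t-\tfrac53).$$
Let $u^*$ solve $\dot u=-(\mathcal KH)u-\mathcal Kg$ with $u=0$ for $t\le0$. Then $u^*=0$ for $t\le1/3$, and $u^*$ decays exponentially for $t\ge3$. Consequently
$$\mathcal W:=\int(Hu^*+g)\dot u^*\,dt=\int g\,\dot u^*\,dt .$$

We claim that $\mathcal W>0$ for suitable $\epsilon,P>0$. By linearity, $u^*=u^{(1)}+\epsilon u^{(2)}$, where $u^{(i)}$ is the response to $g_i$.

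- On $[1/3,2/3]$ we have $\mathcal KH\ge\rho P(\min k)\int p$. So $u^{(1)}=O(1/P)$ there, and integration by parts gives $\int g_1\dot u^{(1)}=O(1/P)$.
- We have $u^{(1)}\le0$ everywhere. On $[4/3,5/3)$ the stiff loss has left the window, so $\mathcal KH=1$, but $\mathcal Kg_1>0$. Hence $u^{(1)}(5/3)\le-C_0$, with $C_0>0$ independent of $P$.
- For $t\ge5/3$ we have $\dot u^{(1)}=-u^{(1)}$. Thus $\int g_2\dot u^{(1)}\ge C_1>0$, independently of $P$.
- The function $u^{(2)}$ vanishes for $t\le5/3$ and does not depend on $P$.

It follows that $\mathcal W\ge C_1\epsilon-C_2\epsilon^2-O(1/P)$ for a constant $C_2$. Choose $\epsilon$ small and then $P$ large.

**A client that repeats the excursion.** Choose $\omega>0$ with $6\omega^2<\mathcal W$. Let $\theta$ be smooth and $6\omega$-periodic, with $0<\theta\le\omega$. Require $\theta(v)=\omega$ for $v/\omega\in[-1,4]$ and $\theta(v)\le\omega/(2R)$ for $v/\omega\in[4.25,4.75]$, where $R$ is chosen below. For $t=v/\omega\in[-1,5]$, define
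$$F(u,v)=\tfrac12H(t)u^2+g(t)u+\psi(v),$$
$$\psi'(v)=-\theta(v)-\omega^{-1}\big(\tfrac12H'(t)u^*(t)^2+g'(t)u^*(t)\big).$$
Extend $H$, $g$ and $\psi'$ periodically to the right. To the left, set $H=1$, $g=0$ and $\psi'=-\omega$.

Integration by parts gives $\int(\frac12H'u^{*2}+g'u^*)\,dt=-\mathcal W$. So $\psi$ increases by at least $\mathcal W-6\omega^2>0$ per period. In particular $F$ is bounded below. Its Hessian is bounded on every strip in which $u$ is bounded.

By construction, $\partial_vF(u^*(t),\omega t)=-\omega$ for $t\in[-1,4]$. Hence $(u^*(t),\omega t)$ solves the continuous-time version of the windowed method on $[-1/2,7/2]$.

**The discrete method.** Say that step $n$ is *at rest in period $j$* if
$$|u_n|\le\delta,\qquad |v_n/\omega-6j+\tfrac12|\le\delta,$$
and $(H,g)=(1,0)$ throughout its window.

The next $4W$ steps are an Euler scheme for the continuous system, shifted by $j$ periods. Near the reference solution, the right-hand side is Lipschitz in the supremum norm of the trajectory. The reference solution satisfies the discrete recursion up to $o(1/W)$ per step, since window averages are Riemann sums. By the discrete Gronwall inequality, the deviations in $u$ and $v/\omega$ are at most $C(\delta+o(1))$ as $W\to\infty$. The constant $C$ does not depend on $R$. Fix $\delta$ so that these deviations are at most $1/4$ for large $W$.

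After these steps, the entire window has $v/\omega-6j\in[2.25,3.75]$, where $(H,g)=(1,0)$. Until $v/\omega$ reaches $6j+5.5$, the updates are therefore
$$u_{n+1}=(1-1/W)u_n,\qquad v_{n+1}=v_n+\theta(v_n)/W .$$
Reaching that point takes finitely many steps, and at least $RW/2$ of them. The overshoot in $v/\omega$ is at most $1/W$. Choose $R$ so that $(\max|u^*|+1)e^{-R/2}\le\delta$. For large $W$, the method is then at rest in period $j+1$.

Every initial point with $|u_1|<\delta$ and $|v_1/\omega+1/2|<\delta$ is at rest in period 0. By induction, $u_n$ stays bounded and $v_n\to\infty$. Thus Assumption 1 holds with $L$ independent of $W$, and $F(w_n)\to\infty$. ∎

### E. Proof of Theorem 3(c)

Take $l(u;a)=\frac12u^2+a_1u+a_2$, and let the input with label $y$ have activation $(b_yv,v^2/2)$. Since $\rho_1\ne\rho_2$, we can arrange that
$$b_1+b_2=-1,\qquad \rho_1b_1+\rho_2b_2=80 .$$
Then $F=\frac12(u^2-uv+v^2)$. Let $\bar v_n$ be the $s$-weighted average of the client iterates, and put $z_n=v_n-\bar v_n$. The updates are
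$$u_{n+1}=u_n-\eta(u_n-v_n/2-40z_n),\qquad v_{n+1}=v_n+\eta(u_n/2-v_n).$$
With $\delta_n=v_{n+1}-v_n$, these imply
$$\delta_{n+1}=(1-2\eta)\delta_n+\eta^2(20z_n-\tfrac34v_n),\qquad z_{n+1}=\frac n{n+2}(z_n+\delta_n).$$

By symmetry, assume $u_1>0$. We claim that for all $n\ge2$,
$$v_n>0,\qquad z_n\ge\frac{v_n}5,\qquad r_n:=\frac{\delta_n}{v_n}\ge\max\Big\{\eta,\frac1{2n-1}\Big\}.$$
This holds at $n=2$, where $v_2=\eta u_1/2$, $z_2=v_2/3$ and $r_2=1-2\eta$.

Assume the claim at $n$ and write $r=r_n$. Then $v_{n+1}=(1+r)v_n>0$, and $(4n-2)r\ge2$ gives $z_{n+1}\ge v_{n+1}/5$. Also
$$r_{n+1}\ge\frac{(1-2\eta)r+3\eta^2}{1+r}.$$
The right side is at least $\eta$, because $(1-3\eta)(r-\eta)\ge0$. It is also at least $r/(1+2r)\ge1/(2n+1)$, because
$$\frac{r^2}{1+2r}-2\eta r+3\eta^2\ge0 .$$
Indeed, for $r\le1$ this expression is at least $(r-3\eta)^2/3$, and for $r\ge1$ its first term is at least $r/3\ge2\eta r$. The claim follows.

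Hence $v_n\ge(1+\eta)^{n-2}v_2$, and $F(w_n)\ge\frac38v_n^2$ grows exponentially. ∎
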